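\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sg}[1]{\lfloor #1\rceil}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sign}{\operatorname{sign}}

\title{\LARGE \bf Order limits of gain regularization for chattering suppression in higher-order sliding mode control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}

\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
Chattering at an equilibrium is commonly suppressed by letting the gain of a sliding mode controller vanish there while keeping its switching surface. We determine the orders $n$ at which this can work for a chain of integrators. The surface is assumed to be homogeneous of negative degree and, near the position--velocity plane, a regular graph with phase lead, as it is for the standard higher-order controllers. For $n\ge4$, every such regularization makes the origin unstable, even without disturbances or parasitic dynamics. For $n=3$, all regularizations of boundary-layer type do so, but another continuous gain gives local asymptotic stability. For $n=2$ stability can be kept, but not the absence of overshoot. For every $n\ge2$ we also give an explicit state feedback of a different kind. Under bounded matched disturbances it prevents overshoot and suppresses chattering, at the cost of an arbitrarily small output offset.
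\end{abstract}

\section{Introduction}
\label{sec:intro}

Sliding mode controllers reject bounded matched disturbances by switching, and the usual remedy for the resulting chattering is to soften the switch. The sign function is replaced by a saturation or a sigmoid, or a small constant is put into a denominator, see \cite{slotine,burton}. Alternatively, the gain is adapted downwards, e.g. \cite{plestan}. All these devices multiply the control by a nonnegative factor, so the switching surface is retained. They are known to leave oscillations when parasitic dynamics are present \cite{boiko2013}, cf. also \cite{boiko2005}.

Higher-order sliding mode controllers \cite{levant2003,levant2005,ding} use homogeneous switching surfaces. A regularization that preserves their homogeneity, cf. \cite{michael}, cannot remove the discontinuity at the origin. Ruderman and Efimov \cite{source} removed it from their non-overshooting second-order controller \cite{re2025} (see also \cite{re2025b}) by modifying its denominator. They showed that the closed loop remains asymptotically stable and is integral input-to-state stable. Their stated aim was to suppress chattering without losing the essential properties of the original control. This raises two questions. Can a change of gain achieve that aim, at order two or beyond? If not, what can?

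We answer both for the switching surfaces of Assumption~\ref{as:1} below, which include those of \cite{levant2003,levant2005,re2025}.
\begin{itemize}
\item From order four on, the control amplitude has a positive floor. A sliding mode controller must exceed it to return from any rest position, however close to the origin and however the gain is scheduled (Theorem~\ref{th:floor}).
\item A continuous vanishing gain can give local asymptotic stability if and only if $n\le3$. One of boundary-layer type can do so if and only if $n\le2$. Whenever it does, all small step responses overshoot (Theorem~\ref{th:class}).
\item At every order, regularizing the approach speed instead of the gain suppresses chattering without overshoot, if a small offset is accepted (Theorem~\ref{th:alt}).
\end{itemize}

The closest earlier result is Fuller's theorem \cite{fuller}, extended in \cite{sussmann}: a saturated linear feedback cannot globally stabilize three or more integrators. It concerns large states, a linear surface and a fixed saturation function. Our obstruction is local, and allows nonlinear surfaces and arbitrary, even non-causal, gains. With that freedom the threshold moves from three to four. The sign patterns of derivatives and the quadratic form used in the proofs are classical in the oscillation theory of $y\,y^{(n)}\le0$, see \cite{kiguradze}. That inequality fails here near each zero crossing, which is exactly where the controller injects its damping.

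Modifications that change the surface near the origin, cf. \cite{pep,hanan}, are not affected by the obstruction. Non-overshooting homogeneous stabilizers of any order on invariant cones were designed in \cite{pk}. Theorem~\ref{th:alt} covers a whole half-space. It combines time scaling \cite{sampei} with a logarithmic output transformation, as in \cite{bechlioulis}.

The paper is structured as follows. Section~\ref{sec:prelim} describes the admissible surfaces and regularizations. Section~\ref{sec:main} contains the three theorems and their proofs. Section~\ref{sec:comp} examines the direct higher-order versions of the two schemes of \cite{source}, and Section~\ref{sec:concl} concludes.

\subsection*{Problem statement}

Consider, for $n\ge2$, the plant
\begin{equation}
\dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=u+d,\label{eq:plant}
\end{equation}
with a measurable disturbance, $\|d\|_\infty\le D$, and a given control law $k(x)$. We ask whether $u=\phi\,k(x)$ can stabilize the origin when the gain $\phi\ge0$ vanishes there. For example, \cite{source} has $n=2$,
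\[
k=-\frac{\gamma x_1+|x_2|x_2}{|x_1|},\qquad
\phi=\frac{|x_1|}{\max\{\mu,|x_1|\}}.
\]
The negative answers are proved for $d=0$. They therefore also exclude input-to-state stability and its integral variants.

\subsection*{Notation}
\begin{itemize}
\item $\sg{s}^p=|s|^p\sign s$, $[s]_+=\max\{s,0\}$, and $\sat$ is the projection of $\mathbb R$ onto $[-1,1]$.
\item $\mathrm{TV}(f;J)$ is the total variation of $f$ on an interval $J$. It serves as a measure of chattering, cf. \cite{levant2010}.
\item The interpolation inequality states that, in the supremum norm on an interval of length $K$ and for $0<j<l$,
\begin{equation}
\|f^{(j)}\|\le C_l\bigl(K^{-j}\|f\|+K^{l-j}\|f^{(l)}\|\bigr).\label{eq:interp}
\end{equation}
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Fix a degree $\nu\in[-1/n,0]$ and put
\begin{gather*}
r_i=1+(i-1)\nu\quad(1\le i\le n+1),\\
\Lambda_\lambda x=(\lambda^{r_i}x_i)_{i=1}^n,\qquad \rho(x)=\max_{i\le n}|x_i|^{1/r_i}.
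\end{gather*}
Sliding modes of order $n$ correspond to $\nu=-1/n$, where $r_{n+1}=0$ and $\rho^{r_{n+1}}\equiv1$. Terminal sliding surfaces correspond to $-1/n<\nu<0$, and linear surfaces to $\nu=0$. For $d=0$ and $\lambda>0$, the \emph{scaling}
\[
\bigl(x(t),u(t)\bigr)\mapsto\bigl(\Lambda_\lambda x(\lambda^\nu t),\ \lambda^{r_{n+1}}u(\lambda^\nu t)\bigr)
\]
maps solutions of \eqref{eq:plant} to solutions.

Only the sign of $k$ near the $(x_1,x_2)$-plane will matter. Let $m(x)=\max\{|x_1|,|x_2|^{1/r_2}\}$ and, for $\delta>0$,
\[
\mathcal N=\{x\ne0:\ |x_i|<\delta\,m(x)^{r_i},\ 3\le i\le n\}.
\]

\begin{assum}\label{as:1}
There are $\delta>0$ and a continuous odd function $\sigma(x)=x_1+g(x_2,\dots,x_n)$, with $\sigma(\Lambda_\lambda x)=\lambda\sigma(x)$, such that:
\begin{itemize}
\item[(A1)] $\sigma(x)k(x)<0$ whenever $x\in\mathcal N$ and $\sigma(x)\ne0$;
\item[(A2)] $\beta:=g(1,0,\dots,0)>0$;
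\item[(A3)] for some $L$ and all $z,\bar z$ near $(1,0,\dots,0)$,
\end{itemize}
\[
g(z)-g(\bar z)\le L\sum_{i=2}^n\Bigl(|z_i-\bar z_i|+[z_i-\bar z_i]_+^{\frac1{n+1-i}}\Bigr).
\]
\end{assum}

Condition (A2) is phase lead: at constant velocity, the control switches before the output reaches zero. Condition (A3) holds if $g$ is Lipschitz near the indicated point. The assumption covers the following controllers.

\emph{Sums of powers}, cf. \cite{ding,bhat}. Let $k$ have the sign of $-\Sigma_p$, where
\begin{equation}
\Sigma_p(x)=\sum_{i=1}^nc_i\sg{x_i}^{p/r_i},\qquad c_i>0,\quad p\ge r_n.\label{eq:Sigma}
\end{equation}
Take $g=\sg{\sum_{i\ge2}(c_i/c_1)\sg{x_i}^{p/r_i}}^{1/p}$. Each term is increasing, and $p/r_i\ge1/(n+1-i)$ because $|\nu|\le r_n$. This gives (A3). Linear surfaces are included. So is the control of \cite{re2025}, if it is given the sign of $-x_2$ on $x_1=0$.

\emph{Nested controllers} \cite{levant2003}. For small $\delta$ they have on $\mathcal N$ the sign of $-\varphi$ wherever $\varphi\ne0$, with $\varphi=x_2+\beta_1\sg{x_1}^{r_2}$ and $\beta_1>0$. Take $g=\sg{x_2/\beta_1}^{1/r_2}$.

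\emph{Quasi-continuous controllers} \cite{levant2005}. Unwinding the recursion shows that $-k$ has the sign of $\varphi+\sum_{i\ge3}b_i(x)x_i$. The coefficients $b_i$ are continuous where $m>0$ and locally Lipschitz where $x_1\neq0$. Near the nonzero points of the plane at which $\varphi=0$, the Lipschitz implicit function theorem gives a homogeneous Lipschitz graph. Join it to the preceding $g$ by a homogeneous cut-off and take $\delta$ small.

\begin{defin}
An input is \emph{compatible} if $\sigma(x(t))u(t)\le0$ for almost all $t$ with $x(t)\in\mathcal N$.
\end{defin}

Every input $u=\phi(t)k(x(t))$ with $\phi\ge0$ is compatible, also along Filippov solutions, no matter how $\phi$ is generated.

\begin{defin}\label{def:reg}
Let $\nu<0$. A \emph{gain regularization} of $k$ is a continuous feedback $\tilde k=\phi k$, defined near the origin, with $\phi(x)\ge0$ and $\tilde k(x)=o(\rho(x)^{r_{n+1}})$ as $x\to0$. It is of \emph{boundary-layer type} if, for some $M\ge1$ and all $x,\bar x$ near the origin,
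\begin{equation}
\begin{gathered}
|\bar x_1|\ge M\max\bigl\{\rho(x),\ \max_{i\ge2}|\bar x_i|^{1/r_i}\bigr\}\\
\Longrightarrow\quad|\tilde k(x)|\le M|\tilde k(\bar x)|.
\end{gathered}\label{eq:bl}
\end{equation}
\end{defin}

For $\nu=-1/n$, the size condition says only that $\tilde k(0)=0$. For every $\nu<0$ it holds if $\tilde k$ is Lipschitz and $\tilde k(0)=0$, since $\|x\|=O(\rho^{r_n})$ near the origin.

Property \eqref{eq:bl} says that a much larger output error does not produce a much smaller control. It holds for $\tilde k=-b(x)\psi(\Sigma(x))$ if $b$ is continuous and positive, $\psi$ is odd and nondecreasing, and $\Sigma$ is continuous, homogeneous of positive degree and nonzero at $(\pm1,0,\dots,0)$. Indeed, the premise of \eqref{eq:bl} then gives $|\Sigma(x)|\le|\Sigma(\bar x)|$ for large $M$. This covers saturations, sigmoids, dead zones and both schemes of \cite{source}.

Stability notions refer to all solutions when these are not unique.

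\section{Main results}
\label{sec:main}

Until Section~\ref{sec:alt}, let $d=0$ and let Assumption~\ref{as:1} hold. For $\alpha>0$ put
\[
\mathcal O_\alpha=\{x:\ x_1<0,\ \ 0\le x_i\le\alpha|x_1|^{r_i},\ 2\le i\le n\}.
\]
This set contains all rest states with $x_1<0$, and its interior accumulates at the origin. An \emph{$\alpha$-solution} is a solution of \eqref{eq:plant} on $[0,\infty)$ with $x(0)\in\mathcal O_\alpha$ and a compatible input satisfying
\begin{equation}
|u(t)|\le\alpha\max\bigl\{\rho(x(t)),\,x_2(0)^{1/r_2}\bigr\}^{r_{n+1}}\quad\text{a.e.}\label{eq:size}
\end{equation}
This notion is invariant under scaling. We first show that such solutions stay near the $(x_1,x_2)$-plane, and then follow them from one switching to the next.

\subsection{Motion under a small gain}

Let $n\ge3$, so that $r_2\ge2/3$. Along a solution define
\[
V(t)=\max_{[0,t]}|x_2|,\quad R=V^{1/r_2},\quad S=\max\{|x_1|,R\}.
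\]
Since $x_1(0)\ne0$, we have $S>0$ at all times.

\begin{lemma}\label{lem:slow}
For each $\eta\in(0,1)$ there is $\alpha\in(0,\eta)$ such that every $\alpha$-solution satisfies
\begin{equation}
|x_i|<\eta S^{r_i}\ \ (3\le i\le n),\qquad|u|\le\eta S^{r_{n+1}}\ \text{a.e.}\label{eq:slow}
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $x_i$ hold initially. While they hold, $\rho\le S$ and hence $|u|\le\alpha S^{r_{n+1}}$. Suppose they first fail at time $t$, and scale so that $S(t)=1$. Then $|x_2|\le1$ on $[0,t]$. For $K\ge1$ it follows that $S\le1+K$ and $|u|\le\alpha(1+K)$ on $[\max\{0,t-K\},t]$.

If $t\ge K$, then \eqref{eq:interp} applied to $x_2$ gives
\[
|x_i(t)|\le C_{n-1}\bigl(K^{2-i}+\alpha(1+K)K^{n+1-i}\bigr),\quad i\ge3.
\]
If $t<K$, then $|x_j(0)|\le\alpha(1+K)$ for $j\ge3$, and Taylor's formula gives $|x_i(t)|\le\alpha(1+K)e^K$. Choosing $K$ large and then $\alpha$ small makes both bounds less than $\eta$, a contradiction.
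\end{proof}

Fix $B\ge2$ such that $|g|\le\frac B2\max_{i\ge2}|x_i|^{1/r_i}$. For small $\eta$, \eqref{eq:slow} has two consequences.
\begin{itemize}
\item[(F1)] If $|x_1|\ge BR$, then $x\in\mathcal N$ and $\sigma x_1>0$.
\item[(F2)] If $|x_2|\ge V/4$, then $x\in\mathcal N$. If also $x_2\ne0$ and $x_1x_2\ge0$, then $\sigma x_2>0$.
\end{itemize}
In (F1) we have $S=m=|x_1|$ and $|g|\le\frac B2\max\{R,\eta S\}\le|x_1|/2$. In (F2) we have $R\le8|x_2|^{1/r_2}$, so $S\le8m$ and $x\in\mathcal N$. The sign claim follows from (F1) if $|x_1|\ge BR$. Otherwise, after scaling to $|x_2|=1$, we have $|x_i|\le8B\eta$ for $i\ge3$, so $g$ has the sign of $x_2$ by (A2).

Call $t_0$ a \emph{launch time} if, for $x$ or for $-x$,
\[
\sigma=0,\qquad x_2\ge\tfrac34V>0,\qquad x_3,\dots,x_n\ge0
\]
at $t_0$. By (F1) and (F2), in that orientation,
\begin{equation}
-BR(t_0)<x_1(t_0)<0.\label{eq:launch}
\end{equation}
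Put $\theta=1/2$ if $n=3$, and $\theta=3/2$ if $n\ge4$.

\begin{lemma}\label{lem:swing}
Fix $T\ge8B$. If $\eta$ is small enough and $\alpha$ is given by Lemma~\ref{lem:slow}, every bounded nonconstant $\alpha$-solution has a launch time at which $|x_2|=V$. Moreover, for each launch time $t_0$ with $x_2(t_0)>0$ there is $t_1>t_0$ with the following properties, where $W=\max_{[t_0,t_1]}x_2$.
\begin{itemize}
\item[(a)] On $[t_0,t_1]$, $u\le0$ a.e., and $x_1$ has exactly one zero, being negative before it and positive after it.
\item[(b)] At $t_1$ we have $\sigma=0$, $x_2\le-\theta W$, $x_3,\dots,x_n\le0$, and $V(t_1)=\max\{V(t_0),W,|x_2(t_1)|\}$.
\item[(c)] The value $W$ is attained at a time $t_*$ with $x_3(t_*)=0$.
\item[(d)] After scaling to $x_2(t_0)=1$, we have $t_1>t_0+T$, and on $[t_0,t_0+T]$ we have $|x_2-1|\le\frac12$ and $|x_i|\le1$ for $i\ge3$.
\end{itemize}
The symmetric statement holds if $x_2(t_0)<0$.
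\end{lemma}
\begin{proof}
\emph{First launch.} By (F1), $x(0)\in\mathcal N$ and $\sigma(x(0))<0$. While $x\in\mathcal N$ and $\sigma<0$, we have $u\ge0$. Thus $x_2,\dots,x_n$ are nonnegative and nondecreasing, and $x_2=V$. By (F2), the solution cannot leave $\mathcal N$ during this phase. A bounded nonconstant solution cannot remain in the phase forever, so $\sigma$ reaches zero. At that time $V>0$ by (F1).

\emph{Leaving the surface.} Scale so that $x_2(t_0)=1$, and put $\tau=t-t_0$. While $\tau\le T$ and $|x_2-1|\le\frac12$, we have $R<2$ and $S\le C:=2B+2T$. By \eqref{eq:slow}, $|u|$ and $|x_3|,\dots,|x_n|$ are then at most $C\eta$. For small $\eta$, the bounds in (d) therefore hold for all $\tau\le T$. For $i\ge2$,
\begin{gather*}
|x_i(t)-x_i(t_0)|\le C\eta\tau,\\
x_i(t_0)-x_i(t)\le C\eta\tau^{n+1-i}.
\end{gather*}
The second estimate is Taylor's formula with $x_j(t_0)\ge0$. Now (A3) gives, with $C'$ independent of $\eta$,
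\[
\sigma(x(t))\ge\bigl(\tfrac12-C'\eta^{1/n}\bigr)\tau>0,\qquad0<\tau\le T.
\]
Also, $x\in\mathcal N$ on this interval by (F2), and $x_1(t_0+T)>0$ by \eqref{eq:launch}. Let $t_1\le\infty$ be the first time after $t_0$ at which $\sigma=0$ or $x\notin\mathcal N$. Then $t_1>t_0+T$, and $u\le0$ a.e. on $(t_0,t_1)$.

\emph{Signs of the derivatives.} If $x_i(t)<0$ for some $i\ge3$ and $t\in(t_0,t_1)$, then $x_i,\dots,x_n$ are negative on $[t,t_1)$. For $i=n$ this follows from $u\le0$. For $i<n$, the variable $x_{i+1}$ must have been negative at an earlier time, and downward induction applies.

Let $t_*$ be the supremum of the times $t<t_1$ such that $x_3\ge0$ on $[t_0,t]$. Up to $t_*$, the velocity $x_2$ is nondecreasing and at least $\frac34V$. Hence $t_*$ is finite by boundedness, and $t_*\ne t_1$ by (F2). It follows that $x_3(t_*)=0$ and that $x_3,\dots,x_n<0$ on $(t_*,t_1)$. On that interval $x_2$ is concave and strictly decreasing. So $t_1$ is finite, and $W=x_2(t_*)$.

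\emph{Return to the surface.} Rescale so that $W=1$. Consider $t\in(t_*,t_1]$ with $x_2(t)\ge-\theta$. Then $V(t)\le\frac32$ and $R(t)<2$. Put $\tau=t-t_*$ and $w=1-x_2$.

For $n=3$, $w$ is convex and vanishes at $t_*$, so $w/\tau$ is nondecreasing. For $n\ge4$, $\dot w=-x_3$ is also convex and vanishes at $t_*$, so $w/\tau^2$ is nondecreasing. Thus $\int_{t_*}^tw$ is at most $\tau w(t)/2$ in the first case and at most $\tau w(t)/3$ in the second. Since $w(t)\le1+\theta$, in both cases
\begin{equation}
x_1(t)-x_1(t_*)\ge\tau/6.\label{eq:height}
\end{equation}

We claim that $x_2(t)\le\frac12$ implies $x_1(t)\ge2B$. Otherwise, \eqref{eq:height} and $x_1(t_*)>-2B$ give $\tau\le24B$ and $|x_1(t_*)|<2B$. Hence $S\le38B$ and $|x_3|\le38B\eta$ on $[t_*,t]$. This yields $w(t)\le912B^2\eta<\frac12$, a contradiction.

Consequently, (F1) excludes $-\theta\le x_2(t_1)\le\frac12$. If $x_2(t_1)>\frac12$, then $x_1$ has increased throughout and $x_1(t_1)>0$, which (F2) excludes. Therefore $x_2(t_1)<-\theta$.

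Finally, while $x_2<-\theta$ we have $V\le\max\{\frac43,|x_2|\}\le4|x_2|$. By (F2), $x(t_1)\in\mathcal N$, so $\sigma(x(t_1))=0$. Also by (F2), $x_1>0$ on this last part, because $\sigma\ge0$ there. All assertions follow.
\end{proof}

\subsection{Order four and higher}

For $n\ge4$ we have $\theta>1$, so each swing returns to the surface faster than it left. This gives the first main result.

\begin{theorem}\label{th:floor}
Let $n\ge4$, $\nu\in[-1/n,0]$ and $d=0$, and let Assumption~\ref{as:1} hold. There is $\alpha>0$, depending only on $n$, $\nu$, $\sigma$ and $\delta$, such that every nonconstant $\alpha$-solution is unbounded.

In particular, for $\nu=-1/n$, every compatible input that steers a rest state $(x_1,0,\dots,0)\ne0$ to the origin, in finite or infinite time, satisfies $\|u\|_\infty>\alpha$.
\end{theorem}
\begin{proof}
Suppose the solution is bounded, and apply Lemma~\ref{lem:swing} with $T=8B$. After a launch time $t_0$,
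\[
|x_2(t_1)|\ge\tfrac32W\ge\tfrac32|x_2(t_0)|>V(t_0).
\]
By (b), $|x_2(t_1)|=V(t_1)$, so $t_1$ is again a launch time. Iterating gives speeds that grow at least geometrically, a contradiction.

For $\nu=-1/n$, condition \eqref{eq:size} reads $|u|\le\alpha$. A solution that reaches the origin can be continued with $u=0$, and rest states with $x_1>0$ are covered by symmetry.
\end{proof}

\begin{rem}
If $\nu>-1/n$, any bound $|u|\le U$ implies \eqref{eq:size} once $x_2(0)$ is large. Hence, for $n\ge4$, no compatible control with a fixed amplitude bound is globally stabilizing. For linear surfaces with positive coefficients, this extends Fuller's theorem at these orders to arbitrary gain schedules.
\end{rem}

\subsection{Order three}

Write $x=(y,v,a)$ and introduce
\[
E=\tfrac12v^2-ya,\qquad\dot E=-yu.
\]
During a swing, $E$ can decrease only between the switching and the zero crossing of $y$. The outcome thus depends on where the gain is concentrated.

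\begin{prop}\label{pr:bl}
Let $n=3$ and $\nu<0$. Every gain regularization of boundary-layer type makes the origin unstable.
\end{prop}
\begin{proof}
Choose $T$ with $(T-1)/2-2B\ge16MB^2$, and then $\eta$ and $\alpha$ as in Lemma~\ref{lem:swing}. Take a closed ball about the origin on which \eqref{eq:bl} holds and $|\tilde k|\le\alpha\rho^{r_4}$. Let $\mathcal C$ be the part of this ball where $|y|\ge M\max\{|v|^{1/r_2},|a|^{1/r_3}\}$. If $\tilde k$ has a zero in $\mathcal C\setminus\{0\}$, then $\tilde k\equiv0$ near the origin by \eqref{eq:bl}, and instability is clear. Assume it has none, and suppose that a solution starting in the interior of $\mathcal O_\alpha$ stays in the ball.

At the launch time with $|v|=V$ we have $2E\ge V^2$, by \eqref{eq:launch}. Let $t_0$ be any launch time with $2E\ge V^2$. Reflect and scale so that $v(t_0)=1$; this preserves \eqref{eq:bl}.

During the ensuing swing, $y$ is negative for a time of at most $4B$, with $\rho\le2B$. Let $U$ be the maximum of $|u|$ on this part. There $E$ loses at most $8B^2U$, and afterwards it is nondecreasing. On $I=[t_0+T-1,t_0+T]$ we have $y\ge16MB^2$, so $|u|\ge U/M$ by \eqref{eq:bl} and (d). Thus $\int_I|yu|\ge16B^2U$, and
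\begin{equation}
E(t_1)-E(t_0)\ge\tfrac12\int_I|yu|\,dt.\label{eq:gain}
\end{equation}

It follows that $E$ attains its maximum over the swing at $t_1$. Since $2E(t_*)=W^2$ and $2E(t_1)\ge v(t_1)^2$, property (b) gives $2E\ge V^2$ at $t_1$. At that time $|y|<BR$ by (F1). So $|ya|\le B^2\eta V^2$ by \eqref{eq:slow} and $1+r_3=2r_2$. Hence $v^2\ge(1-2B^2\eta)V^2$, and $t_1$ is again a launch time with $2E\ge V^2$.

We obtain infinitely many swings. In the original variables their launch speeds are bounded above and away from zero. The intervals $I$ therefore have lengths bounded below, and on them the state lies in a fixed compact subset of $\mathcal C\setminus\{0\}$. By \eqref{eq:gain}, $E$ is unbounded, a contradiction.
\end{proof}

Conversely, concentrating the gain just before the zero crossing makes the output behave like a bouncing ball that loses a little energy at each impact.

\begin{prop}\label{pr:three}
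Let $n=3$ and $\nu<0$. There is a gain regularization, locally Lipschitz away from the origin, for which the origin is locally asymptotically stable.
\end{prop}
\begin{proof}
\emph{Construction.} Put $q=1/r_2\in(1,\frac32]$. Let $\chi:\mathbb R^3\setminus\{0\}\to[0,1]$ be even, locally Lipschitz, invariant under $\Lambda_\lambda$, and equal to one on the $y$-axis. Take its support so narrow that on it $x\in\mathcal N$, $\sigma y>0$ and $|y|>2\beta|v|^q$.

Choose Lipschitz functions $h,\ell\ge0$ as follows. The support of $h$ lies in $[-\beta/2,-\beta/4]$, and $\int h=\ln30$. The support of $\ell$ lies in $[-1,3]$, and $\ell(s)=1+s$ on $[-1,2]$. Define $\tilde k=u_{\rm r}+u_{\rm b}$ by
\begin{align*}
u_{\rm r}&=-\sign(y)\,\chi(x)\,\bigl[\,|y|/4+a\sign y\,\bigr]_+,\\
u_{\rm b}&=-v^{2-q}\,h(y/v^q)\,\ell(a/v)\qquad(v>0),
\end{align*}
where $u_{\rm r}(0)=0$, and $u_{\rm b}$ is odd and vanishes for $v=0$.

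Both terms are locally Lipschitz away from the origin, and are $O(\rho^{r_3})=o(\rho^{r_4})$ near it. On the support of $u_{\rm b}$ we have $|a|\le3|v|=o(|v|^{r_3/r_2})$. So there, near the origin, $x\in\mathcal N$ and $\sigma\sign v\ge(\beta/2-o(1))|v|^q$. By (A1), $\tilde k$ is a gain regularization.

\emph{Braking.} For $v>0$ put $\xi=y/v^q$ and $s=a/v$, and use the symmetry $x\mapsto-x$ for $v<0$. For $-\beta\le\xi\le0$ we have $u_{\rm r}=0$, $\dot v=sv$ and
\[
\dot\xi=v^{1-q}-q\xi s,\qquad\dot s=-v^{1-q}h(\xi)\ell(s)-s^2.
\]
Taking $\xi$ as the independent variable gives the following, uniformly as $v\to0$.

\begin{itemize}
\item[(P)] A solution with $-\beta\le\xi\le0$ and $|s|\le4$ at some time goes on to reach $y=0$. On the way, $v$ changes by a factor $1+o(1)$, and $s$ follows $ds/d\xi=-h(\xi)\ell(s)$ up to $o(1)$.
\end{itemize}
The limit equation preserves $s\ge-1$. Over a full passage starting with $s\in[-1,2]$, it divides $1+s$ by $30$.

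\emph{A single arc.} Call a time with $y=0\ne v$ a crossing. The crossings divide a nonzero solution into arcs on which $y$ does not change sign; say $y\ge0$. We claim that an arc stays in any prescribed ball about the origin if it starts close enough to the origin.

Once $u_{\rm b}\ne0$, (P) ends the arc and the state remains $O(|v|)$. Before that, $u=u_{\rm r}\le0$, so $v$ is concave and $y$ has at most three monotone pieces. Let $Y$ be the running maximum of $y$, and let the subscript $0$ denote values at the start of the arc. Then
\[
\min\{a_0,-Y/4\}\le a\le a_0,\qquad v^2\le v_0^2+6Y\max|a|.
\]
It therefore suffices to bound $Y$.

Suppose that arcs with initial states tending to zero reach $y=\varepsilon>0$ while $u=u_{\rm r}$. Their first hitting times tend to infinity, since $y\le y_0+v_0t+a_0t^2/2$. Shift these times to zero. A subsequence converges to a solution of $\dot a=u_{\rm r}$ on $(-\infty,0]$ with $a\le0$ and $0\le y\le y(0)=\varepsilon$. A bounded concave function on $(-\infty,0]$ is nonincreasing, so $y\equiv\varepsilon$. This contradicts $u_{\rm r}(\varepsilon,0,0)<0$ and proves the claim.

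If a small arc lasts forever, then $u=u_{\rm r}\le0$ on it, and boundedness forces $a\ge0$ and $v\le0$. All three coordinates are then monotone. They converge to an equilibrium, which must be the origin.

\emph{Successive arcs.} Let $v_j$ and $s_j$ be the values of $|v|$ and $s$ at the $j$th crossing. Consider a small arc from crossing $j$ to crossing $j+1$, with $y\ge0$. Its \emph{entry} is the first time at which $v<0$ and $y=\beta|v|^q$. Until then $u=u_{\rm r}\le0$, so $a<0$ and $s>0$ at entry. Afterwards $\xi$ increases while $s>4$. Thus either $s_{j+1}\ge4$, or (P) applies from some $s\in(0,4]$. In both cases $s_{j+1}\ge-1.1$.

Suppose that $s_j\ge-1.1$. Before entry,
\[
\tfrac{d}{dt}[-a]_+^2=2[-a]_+|u_{\rm r}|\le\tfrac12y|u_{\rm r}|=\tfrac12\dot E.
\]
So the initial inequality $[-a]_+^2\le2.42E$ persists. At entry it reads $s^2\le1.21+2.42\beta|v|^{q-1}s$, which gives $0<s\le2$. By (P), $s_{j+1}\in[-1.1,-0.8]$. In particular, $s_3$ lies in this interval.

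Finally, suppose that $s_j\in[-1.1,-0.8]$. The free parabola starting at crossing $j$ has height $|a|/(2s_j^2)<|a|$. Hence $u=0$ and $E$ is constant until entry, the next crossing exists, and the whole arc has size $O(v_j)$. During braking $\dot E=-|y||u_{\rm b}|$. Here $|y|\ge\beta|v|^q/4$ wherever $u_{\rm b}\ne0$, and $a$ changes by at least $0.8v_{j+1}$. Therefore
\[
v_{j+1}^2\le v_j^2-c\,v_{j+1}^{1+q}
\]
with a fixed $c>0$. By induction, $v_j$ decreases to zero for $j\ge3$.

Applying the single-arc claim to the first three arcs now proves stability and local attractivity. No solution can leave the origin, since it would pass through arbitrarily small nonzero states.
\end{proof}

\subsection{Classification of gain regularizations}

Combining the above results answers the question of the problem statement.

\begin{theorem}\label{th:class}
Let $n\ge2$, $\nu\in[-1/n,0)$ and $d=0$, and let $k$ satisfy Assumption~\ref{as:1}.
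\begin{itemize}
\item[(i)] A gain regularization with a locally asymptotically stable origin exists if and only if $n\le3$. For $n\ge4$, every gain regularization makes the origin unstable.
\item[(ii)] Such a regularization of boundary-layer type exists if and only if $n=2$. For $n\ge3$, every one of this type makes the origin unstable.
\item[(iii)] If a gain regularization makes the origin locally asymptotically stable, then $x_1$ changes sign along every solution starting from a sufficiently small nonzero rest state.
\end{itemize}
\end{theorem}
\begin{proof}
For any $\alpha>0$, a gain regularization is compatible and satisfies \eqref{eq:size} on some ball about the origin. For $n\ge4$, Theorem~\ref{th:floor} shows that all solutions from the interior of $\mathcal O_\alpha$ leave this ball. The case $n=3$ is covered by Propositions~\ref{pr:bl} and~\ref{pr:three}.

For $n=2$, take $\tilde k=-\sigma=-x_1-\beta\sg{x_2}^{1/r_2}$, which is of boundary-layer type. As in \cite{source}, the derivative of $\frac12\|x\|^2$ is $-\beta|x_2|^{1+1/r_2}$, and LaSalle's principle applies. This proves (i) and (ii).

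In (iii) the solutions are bounded and nonconstant, and by symmetry we may take $x_1(0)<0$. For $n=3$, use Lemma~\ref{lem:swing}(a). For $n=2$, the velocity is nondecreasing while $\sigma<0$, so the solution reaches $\sigma=0$ with $x_2>0$. After scaling, the state there is $(-\beta,1)$. If $\alpha$ is small, the bound $|u|\le\alpha\rho^{r_3}$ keeps $x_2\ge\frac12$ for a time $3\beta$. Hence $x_1$ becomes positive.
\end{proof}

Thus the schemes of \cite{source} operate at the highest order at which a boundary layer can be stable. Even there, no other stabilizing gain regularization would retain the non-overshooting property of \cite{re2025}.

\subsection{Alternative regularization}
\label{sec:alt}

We keep from \cite{re2025} the idea of a gain that is singular at $x_1=0$, but regularize the speed at which this hyperplane is approached. Let $\nu=-1/n$ and $\mathcal H=\{x:x_1>0\}$. The other half-space is treated by odd reflection.

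Introduce the time $\tau$ by $d\tau=x_1^{-1/n}dt$, and write $\partial=d/d\tau$. Put $z_1=\ln x_1$ and $z_{i+1}=\partial z_i$. Differentiation gives $x_i=x_1^{r_i}P_i(z_2,\dots,z_i)$, where
\[
P_1=1,\qquad P_{i+1}=r_iz_2P_i+\sum_{j=2}^iz_{j+1}\frac{\partial P_i}{\partial z_j}.
\]
For $i\ge2$, $P_i-z_i$ is a polynomial in $z_2,\dots,z_{i-1}$ without constant term. Hence $x\mapsto(z_1,\dots,z_n)$ is a diffeomorphism from $\mathcal H$ onto $\mathbb R^n$. Moreover, $u+d=\partial z_n+Q$, where $Q(z_2,\dots,z_n)=P_{n+1}-z_{n+1}$. For $\mu,\omega>0$ define
\begin{equation}
F_\mu=Q-\sum_{j=2}^n\binom{n-1}{j-2}\omega^{n+1-j}z_j-\gamma\sat\ln\frac{x_1}\mu.\label{eq:F}
\end{equation}
Define $F_0$ by replacing the saturation term by $1$. Then $F_0$ is homogeneous of degree zero, each $F_\mu$ is locally Lipschitz on $\mathcal H$, and $F_\mu=F_0$ for $x_1\ge e\mu$.

\begin{theorem}\label{th:alt}
Let $n\ge2$, $\gamma>D$ and
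\begin{equation}
\kappa:=\frac{(n-1)\gamma}{\omega^n}<\frac{\gamma-D}{\gamma+D}.\label{eq:kappa}
\end{equation}
Apply $u=F_\mu(x)$ to \eqref{eq:plant}, with $x(0)\in\mathcal H$ and $\|d\|_\infty\le D$.
\begin{itemize}
\item[(i)] For $\mu=0$, the solution stays in $\mathcal H$ until it reaches the origin in finite time. For $\mu>0$, it exists and stays in $\mathcal H$ for all $t\ge0$. While $x\in\mathcal H$, the control is continuous, with a bound that depends on $x(0)$ but not on $\mu$ or $d$.
\item[(ii)] For $\mu>0$ there is a finite time $t_\mu$ after which $\mu/e<x_1<e\mu$, $|x_i|\le C\mu^{r_i}$ and
\[
\mathrm{TV}(u;[t_\mu,t])\le C\bigl(1+\mathrm{TV}(d;[t_\mu,t])\bigr).
\]
Here $C$ depends only on $n$, $\gamma$ and $\omega$.
\item[(iii)] Let $\mu>0$. If $d(t)\to\bar d$, then $u(t)\to-\bar d$ and $x(t)\to(\mu e^{\bar d/\gamma},0,\dots,0)$. For $d\equiv\bar d$, this equilibrium is locally exponentially stable.
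\end{itemize}
\end{theorem}
\begin{proof}
Put $\zeta=\ln(x_1/\mu)$, with $\sat\zeta$ read as $1$ when $\mu=0$. On the maximal interval of existence in $\mathcal H$,
\begin{equation}
(\partial+\omega)^{n-1}z_2=d-\gamma\sat\zeta,\qquad\partial z_1=z_2.\label{eq:lure}
\end{equation}
The right-hand side of the first equation is bounded by $2\gamma$. So $z_2,\dots,z_n$, and with them $u$, are bounded independently of $\mu$ and $d$. If $\tau$ remained bounded, so would $z_1$ and $t=\int e^{z_1/n}d\tau$, contradicting maximality. Thus $\tau$ ranges over $[0,\infty)$.

For $\mu=0$, the filter in \eqref{eq:lure} has a nonnegative impulse response, so $\limsup z_2\le(D-\gamma)\omega^{1-n}<0$. Hence $x\to0$, and the elapsed time $\int_0^\infty e^{z_1/n}d\tau$ is finite.

For $\mu>0$, put $\Pi=(1+\partial/\omega)^{n-1}\zeta$. Then
\[
\partial\Pi=\omega^{1-n}(d-\gamma\sat\zeta),\qquad\zeta=H*\Pi+o(1),
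\]
where $H$ is the probability density with Laplace transform $\hat H(s)=(1+s/\omega)^{1-n}$. Its mean is $(n-1)/\omega$. Since $|\partial\Pi|\le\omega^{1-n}(\gamma+D)$,
\[
\limsup_{\tau\to\infty}|\zeta-\Pi|\le\varepsilon_0:=\kappa(1+D/\gamma).
\]
For any $\varepsilon>0$ and large $\tau$, the value $|\Pi|$ therefore decreases at a fixed positive rate whenever it exceeds $D/\gamma+\varepsilon_0+\varepsilon$. Consequently, by \eqref{eq:kappa},
\[
\limsup|\zeta|\le\limsup|\Pi|\le D/\gamma+\varepsilon_0<1.
\]
So eventually $\mu/e<x_1<e\mu$, and in particular $t\to\infty$. From then on the closed loop is linear:
\begin{equation}
\partial(\partial+\omega)^{n-1}\zeta+\gamma\zeta=d.\label{eq:lin}
\end{equation}
This equation is exponentially stable. Indeed, with $c=\gamma\omega^{1-n}$, a characteristic root with $\operatorname{Re}s\ge0$ would satisfy
\[
|s|<|s+c|=c\,|1-\hat H(s)|\le\kappa|s|,
\]
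which is impossible. This proves (iii).

The state $Z=(\zeta,z_2,\dots,z_n)$ of \eqref{eq:lin} is eventually bounded by a constant depending only on $n,\gamma,\omega$. This gives the bounds on $x_i$. The derivative $\partial Z$ solves the same stable system, driven by the distributional derivative of $d$. Hence $\int\|\partial Z\|\,d\tau\le C(1+\mathrm{TV}(d))$. Finally, $u$ is a fixed polynomial in $Z$, and total variation is unaffected by the change of time. This proves (ii).
\end{proof}

\begin{rem}
The equilibrium is shifted by about $\mu$, to keep it away from $x_1=0$. Such a shift cannot rescue a change of gain: near $(\mu,0,\dots,0)$ all compatible inputs are nonpositive, so a small negative $x_n$ cannot be corrected there. The transient bounds in Theorem~\ref{th:alt} deteriorate when $z_2(0),\dots,z_n(0)$ are large, and Lyapunov stability of the origin is not claimed for $\mu=0$. For rest states these coordinates vanish, so the bound on $u$ is the same for all of them.
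\end{rem}

\section{Comparison of the schemes}
\label{sec:comp}

For $\nu=-1/n$, the two schemes of \cite{source} extend directly to
\begin{equation}
u=-\frac{\gamma\,\Sigma_1(x)}{\max\{\mu,N(x)\}},\qquad u=-\frac{\gamma\,\Sigma_1(x)}{\mu+N(x)}.\label{eq:schemes}
\end{equation}
Here $\gamma>0$, $\Sigma_1$ is given by \eqref{eq:Sigma}, and $N\ge0$ is locally Lipschitz with $N(\Lambda_\lambda x)=\lambda N(x)$. The choice $n=2$, $N=|x_1|$ recovers \cite{source}. The choice $N=\sum c_i|x_i|^{1/r_i}$ regularizes a quasi-continuous controller of \cite{ding}. For these laws, instability can be sharpened to persistent oscillation from almost every initial state.

\begin{prop}\label{pr:ae}
Let $n\ge3$ and $d=0$, and fix one of the laws \eqref{eq:schemes}. There is $\alpha_0>0$, independent of $\mu>0$, such that for almost every initial state the solution is either unbounded or satisfies
\[
\limsup_{t\to\infty}u(t)-\liminf_{t\to\infty}u(t)\ge\alpha_0.
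\]
\end{prop}
\begin{proof}
Scaling does not change the values of $u$, so let $\mu=1$. The closed loop is $\dot x=Ax+f(x)$, where the Lipschitz constant of $f$ on the ball $\|x\|\le\varepsilon$ tends to zero with $\varepsilon$. The characteristic polynomial of $A$ is $s^n+\gamma c_1$. For $n\ge3$ it has a root with positive real part.

Choose $b>0$ below that real part and different from the real parts of all the roots. By the inertia theorem \cite{ostrowski}, there is a symmetric matrix $P$ with a positive eigenvalue such that $(A-bI)^\top P+P(A-bI)>0$.

Let $\mathcal Z$ be the closed set of initial states whose solutions stay in the ball. For small $\varepsilon$, the difference $\Delta$ of two such solutions satisfies $\frac d{dt}\Delta^\top P\Delta\ge2b\,\Delta^\top P\Delta$. Boundedness forces $\Delta^\top P\Delta\le0$. So each line parallel to an eigenvector of $P$ with positive eigenvalue meets $\mathcal Z$ at most once, and $\mathcal Z$ is a null set. The backward flow is locally Lipschitz, so almost no solution ever enters $\mathcal Z$.

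Every remaining bounded solution has $\limsup\|x\|\ge\varepsilon$. Put $X=\limsup|x_1|$ and $U=\limsup|u|$. Optimizing over $K$ in \eqref{eq:interp} gives
\[
\limsup|x_i|\le2C_nX^{r_i}U^{1-r_i},\qquad2\le i\le n.
\]
If $U\le1$, then $X\ge\varepsilon_1$ for a fixed $\varepsilon_1>0$. Suppose that $U$ is small. At late times with $|x_1|\ge X/2$, we then have $|\Sigma_1|\ge c_1|x_1|/2$ and $N\le C|x_1|$. By \eqref{eq:schemes}, $U\ge c\min\{1,\varepsilon_1\}$ with a fixed $c>0$. Hence $U\ge\alpha_0$ for a fixed $\alpha_0>0$. Since $x_n$ is bounded, $\liminf u\le0\le\limsup u$, and the claim follows.
\end{proof}

By the same scaling, decreasing $\mu$ in \eqref{eq:schemes} leaves the amplitude of these control oscillations unchanged and shortens their time scale in proportion to $\mu^{1/n}$. Under \eqref{eq:F}, in contrast, the control converges for every constant load with $|d|\le D$. For $n=2$ that law is
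\[
u=\frac{x_2^2}{2x_1}-\omega\frac{x_2}{\sqrt{x_1}}-\gamma\sat\ln\frac{x_1}\mu.
\]
For $n=3$, with $z_2=x_2x_1^{-2/3}$ and $z_3=x_3x_1^{-1/3}-\frac23z_2^2$, it is
\[
u=\tfrac29z_2^3+\tfrac53z_2z_3-\omega^2z_2-2\omega z_3-\gamma\sat\ln\frac{x_1}\mu.
\]

\section{Conclusions}
\label{sec:concl}

For switching surfaces of negative degree that satisfy Assumption~\ref{as:1}, the scope of gain regularization has been determined. Boundary layers can preserve local asymptotic stability up to order two, and general continuous gains up to order three. From order four on, no gain schedule lets a sliding mode controller work with arbitrarily small amplitude. The failure occurs in the ideal plant, so faster actuators or better sensors do not remove it. Regularizing the approach speed works at every order and prevents overshoot, given exact state measurements and a small output offset. It remains open whether the third-order construction can always be made globally stabilizing. The effect of measurement noise on \eqref{eq:F} has not been studied here.

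\end{document}
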